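\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\xf}{x_{\mathrm f}}
\newcommand{\xs}{x_{\mathrm s}}
\newcommand{\Gf}{G_{\mathrm f}}
\newcommand{\Df}{\Delta_{\mathrm f}}
\newcommand{\Ds}{\Delta_{\mathrm s}}
\newcommand{\chim}{\chi_{\mathrm m}}
\newcommand{\chiM}{\chi_{\mathrm M}}
\newcommand{\taum}{\tau_{\mathrm m}}
\newcommand{\tauM}{\tau_{\mathrm M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{An Elementary Proof of Semi-global Practical Stability for a Hybrid Sensorless Observer of Permanent Magnet Synchronous Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

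\begin{abstract}
In this paper, we give a short, self-contained proof of the semi-global practical stability theorem of Bosso, Azzollini and Tilli for their clock-driven sensorless observer. The hypotheses are theirs: the rotor speed is bounded, stays away from zero and has bounded derivative, and the clock starts from zero. We show that one full clock period of the ideal dynamics contracts the Euclidean distance to the target, uniformly on bounded sets. By Gronwall's inequality, one period of the actual dynamics differs from the ideal one by $O(\varepsilon)$, where $1/\varepsilon$ is the high-gain parameter, and the theorem follows by summing a geometric series. No Matrosov, singular perturbation or robustness theorem is used. On bounded sets of initial errors, measured in the original scaled coordinates, the proof also gives an exponential transient and a residual error of order $\varepsilon$ for small $\varepsilon$.
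\end{abstract}

\section{Introduction}

A sensorless drive for a Permanent Magnet Synchronous Machine (PMSM) has to recover the rotor position and speed from stator voltages and currents. When the load is poorly known, as for a propeller, the observer should not rely on a mechanical model. Tilli, Bosso and Conficoni \cite{tilli} met this requirement by feeding a high-gain estimate of the back-Electromotive Force (back-EMF) to an adaptive observer on the unit circle, and the scheme was extended to unknown resistance in \cite{resistance}. The slow error of these observers evolves on a cylinder and has a saddle point, so the guarantees are regional.

Bosso, Azzollini and Tilli \cite{source} removed this obstruction with a clock. At each tick, the angular error is reflected if it appears to lie in the wrong half of the circle. Their main result \cite[Theorem~1]{source} states that the resulting observer is semi-globally practically asymptotically stable. A later hybrid design with global guarantees \cite{global} uses a different observer, based on a linear regression.

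The analysis in \cite{source} has two layers. The reduced system, in which the back-EMF is known exactly, is treated with the nested Matrosov theorem for hybrid systems \cite{matrosov}, through four auxiliary functions and eight flow and jump bounds. The step to the full system is an appeal to two time scales arguments such as \cite{twoscales,singular}, and is not written out as a separate proof. This description refers to the arXiv version of \cite{source}. We know of no other proof, but have not examined the proceedings version or the thesis \cite{thesis}.

In this work, both layers are replaced by a direct argument, under the same assumptions on the speed and on the initial clock value. The auxiliary functions of \cite{source} are needed because the natural energy does not decrease at every instant. It does decrease over every full period, since the only point besides the target from which the flow dissipates nothing is the saddle, and the reset sends the saddle to the target. Moreover, a change of time makes the reduced flow autonomous. The unknown speed then affects a period only through one number in a compact interval, so the decrease is uniform in the speed. Finally, the ideal reset is a $1$-Lipschitz map, which lets us compare the actual and ideal periods by elementary estimates. Only compactness, linearization at an equilibrium and Gronwall's inequality are required.

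The observer, the energy function, the fast coordinates and their norm properties are taken from \cite{source,tilli}. It is also remarked in \cite{source} that the fast error can be made small before the first jump. Testing a Lyapunov function along a sequence of times is a classical idea, see \cite{aeyels}, and transferring stability from an approximate one-step map to the exact one is familiar from sampled-data control \cite{ntk}. Our contribution is to show that these simple devices suffice for the whole theorem.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:model} recalls the machine and the observer. Section~\ref{sec:main} contains the theorem and its proof, and Section~\ref{sec:conclusions} concludes.

\section{Notation}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $(v,w)$ for stacked column vectors. Differential equations and inequalities hold almost everywhere, so the Dini derivatives of \cite{source} are written as ordinary ones.

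\subsection{The Unit Circle}

For $\zeta=(c,s)\in\mathbb S^1\subset\mathbb R^2$, let
\[
\C[\zeta]=\begin{pmatrix}c&-s\\ s&c\end{pmatrix},\qquad \J=\begin{pmatrix}0&-1\\ 1&0\end{pmatrix}.
\]
Products and powers in $\mathbb S^1$ are those of unit complex numbers. Thus $\C[\zeta]$ and $\C^T[\zeta]$ are the multiplications by $\zeta$ and by $\zeta^{-1}=(c,-s)$.

\subsection{Hybrid Systems with a Clock}

Solutions are indexed by the time $t$ and the number of jumps $j$, and are absolutely continuous between jumps \cite{goebel}. All jumps are triggered by the clock
\begin{equation}\label{eq:clock}
\dot\rho=\Lambda\quad(\rho\in[0,1]),\qquad \rho^+=0\quad(\rho=1),
\end{equation}
where $\Lambda>0$. Its period is $T:=1/\Lambda$. If $\rho(0,0)=0$, the jumps occur at $t=T,2T,\dots$, and every $(t,j)$ in the domain of the solution satisfies $jT\le t\le(j+1)T$.

\section{Model Formulation and Problem Statement}\label{sec:model}

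In a static two-phase frame, the PMSM obeys
\[
L\frac{d}{dt}i_s=-Ri_s+u_s-\omega\varphi\J\zeta,\qquad \dot\zeta=\omega\J\zeta .
\]
The current $i_s\in\mathbb R^2$ and the piecewise continuous voltage $u_s\in\mathbb R^2$ are measured, and the resistance $R$ and inductance $L$ are known. The rotor position $\zeta\in\mathbb S^1$, the speed $\omega$ and the constant flux amplitude $\varphi>0$ are unknown. We state the speed assumption of \cite{source} in terms of $\chi:=|\omega|\varphi$.

\begin{assumption}\label{ass}
The speed $\omega$ is continuous and piecewise $\mathcal C^1$ on $[0,\infty)$, and there are positive constants $\chim,\chiM,M$ such that $\chim\le\chi\le\chiM$ and $|\dot\chi|\le M$.
\end{assumption}

The sign of $\omega$ is therefore constant, and so is $\xi:=\sgn(\omega)/\varphi$. The frame $\zeta_\chi:=\sgn(\omega)\zeta$ satisfies $\dot\zeta_\chi=\chi\xi\J\zeta_\chi$. Given an estimate $\hat\zeta_\chi\in\mathbb S^1$ of this frame, rotating with speed $\hat\omega_\chi$, define the misalignment and the back-EMF by
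\[
\eta:=\C^T[\hat\zeta_\chi]\zeta_\chi,\qquad h:=-\chi\J\eta=\chi(\eta_2,-\eta_1).
\]
The signals $i_{\hat\chi}:=\C^T[\hat\zeta_\chi]i_s$ and $u_{\hat\chi}:=\C^T[\hat\zeta_\chi]u_s$ then satisfy
\begin{equation}\label{eq:plant}
\frac{d}{dt}i_{\hat\chi}=\frac{-Ri_{\hat\chi}+u_{\hat\chi}+h}{L}-\hat\omega_\chi\J i_{\hat\chi}.
\end{equation}

With $\tilde\imath:=i_{\hat\chi}-\hat\imath$, the observer of \cite{source} flows according to
\begin{equation}\label{eq:obsflow}
\begin{gathered}
\dot{\hat\imath}=\frac{-R\hat\imath+u_{\hat\chi}+\hat h}{L}-\hat\omega_\chi\J i_{\hat\chi}+k_{\mathrm p}\tilde\imath,\qquad
\dot{\hat h}=k_{\mathrm i}\tilde\imath,\\
\dot{\hat\zeta}_\chi=\hat\omega_\chi\J\hat\zeta_\chi,\qquad
\dot{\hat\xi}=\gamma\hat h_1,\qquad
\hat\omega_\chi=|\hat h|\hat\xi+k_\eta\hat h_1 .
\end{gathered}
\end{equation}
At each tick of \eqref{eq:clock} it jumps according to
\begin{equation}\label{eq:obsjump}
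\begin{gathered}
\hat\zeta_\chi^+=\begin{cases}-\C^T[\hat\zeta_\chi](\cos2\theta,\sin2\theta),&\hat h_2\ge0,\\ \hat\zeta_\chi,&\hat h_2<0,\end{cases}\\
\hat\imath^+=\Gf\hat\imath,\qquad \hat h^+=\Gf\hat h,\qquad \hat\xi^+=\hat\xi,\qquad
\Gf:=\C^T[\hat\zeta_\chi^+]\C[\hat\zeta_\chi],
\end{gathered}
\end{equation}
where $\theta$ is a polar angle of $\C[\hat\zeta_\chi]\J\hat h$, arbitrary if $\hat h=0$. The positive parameters $k_\eta,\gamma,\Lambda$ are arbitrary and fixed. The other gains depend on $\varepsilon>0$ through $R/L+k_{\mathrm p}=2/\varepsilon$ and $k_{\mathrm i}=2L/\varepsilon^2$.

Let $\tilde h:=h-\hat h$ and $\tilde\xi:=\xi-\hat\xi$. The fast and slow errors of \cite{source} are
\[
\xf:=\big(\varepsilon^{-1}\tilde\imath,\;L^{-1}\tilde h-\varepsilon^{-1}\tilde\imath\big)\in\mathbb R^4,\qquad \xs:=(\eta,\tilde\xi,\rho).
\]
The problem is to prove that $\{0\}\times\mathcal A_0$, with $\mathcal A_0:=\{((1,0),0)\}\times[0,1]$, is semi-globally practically asymptotically stable as $\varepsilon\to0^+$, in the sense made precise in Theorem~\ref{thm}.

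\section{The Proposed Stability Analysis}\label{sec:main}

Set $a:=\sqrt\gamma$ and
\[
z:=\tilde\xi/a,\qquad y:=(\eta,z)\in\mathbb S^1\times\mathbb R\subset\mathbb R^3,\qquad \bar y:=(1,0,0),\qquad \sigma(y):=|y-\bar y| .
\]
Then $\sigma(y)^2=2(1-\eta_1)+z^2$, which is twice the energy $W_1$ of \cite{source}.

\subsection{One Period of the Ideal Dynamics}

As we verify in Section~\ref{sec:error}, for $\tilde h=0$ the slow error flows by $\dot y=\chi f(y)$ and jumps by $y^+=g(y)$, where
\[
f(y):=\big((az-k_\eta\eta_2)\J\eta,\;-a\eta_2\big),\qquad g(y):=(|\eta_1|,\eta_2,z).
\]
Let $\phi_\tau$ be the flow of the autonomous equation $dy/d\tau=f(y)$ on the cylinder. Direct computation gives
\begin{equation}\label{eq:energy}
\frac{d}{d\tau}\sigma^2=-2k_\eta\eta_2^2,\qquad \sigma(g(y))^2=\sigma(y)^2-2(|\eta_1|-\eta_1).
\end{equation}
Hence $\phi_\tau$ is defined for all $\tau\ge0$, and neither $\phi_\tau$ nor $g$ increases $\sigma$. In the time $\tau=\int\chi\,dt$, one ideal period is the map $g\circ\phi_\tau$ for some $\tau$ between $\taum:=\chim T$ and $\tauM:=\chiM T$.

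\begin{lemma}\label{lem}
There is a continuous nondecreasing function $q:[0,\infty)\to[1/2,1)$ such that
\[
\sigma\big(g(\phi_\tau(y))\big)\le q(r)\,\sigma(y)\qquad\text{whenever }\sigma(y)\le r\text{ and }\tau\in[\taum,\tauM].
\]
\end{lemma}

\begin{proof}
For $y\ne\bar y$ and $\tau\in[\taum,\tauM]$, the ratio $Q(y,\tau):=\sigma(g(\phi_\tau(y)))/\sigma(y)$ is continuous and at most $1$. Suppose it equals $1$. By \eqref{eq:energy}, $\eta_2\equiv0$ on $[0,\tau]$, so $\eta\equiv(\pm1,0)$ and $0=d\eta_2/d\tau=\pm az$. Since $y\ne\bar y$, this gives $\phi_\tau(y)=y=(-1,0,0)$. But $g$ maps this point to $\bar y$, a contradiction. Thus $Q<1$.

Near $\bar y$, write $\eta=(\cos\vartheta,\sin\vartheta)$ and use the coordinates $v=(2\sin(\vartheta/2),z)$, in which $\sigma=|v|$. The linearization of the flow at $v=0$ is
\[
\frac{dv}{d\tau}=Av,\qquad A=\begin{pmatrix}-k_\eta&a\\ -a&0\end{pmatrix}.
\]
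Along its solutions $d|v|^2/d\tau=-2k_\eta v_1^2$, and $v_1\equiv0$ on an interval forces $v\equiv0$. Therefore $|e^{A\taum}|<1$. Since $\phi_{\taum}$ has the form $v\mapsto e^{A\taum}v+o(|v|)$, we get, uniformly in $\tau\in[\taum,\tauM]$,
\[
Q(y,\tau)\le\frac{\sigma(\phi_{\taum}(y))}{\sigma(y)}\le|e^{A\taum}|+o(1)\qquad\text{as }y\to\bar y .
\]

By this bound near $\bar y$ and compactness away from it, for each integer $m\ge1$ the supremum $q_m$ of $Q$ over $\{0<\sigma\le m\}\times[\taum,\tauM]$ is less than $1$. Take $q$ piecewise linear with $q(m)=\max\{1/2,q_{m+1}\}$ for $m=0,1,\dots$
\end{proof}

\subsection{The Actual Error Dynamics}\label{sec:error}

The definition of $\xf$ and the equality $|h|=\chi$ give, for every $\varepsilon$,
\begin{equation}\label{eq:htilde}
\tilde h=L\begin{pmatrix}I_2&I_2\end{pmatrix}\xf,\qquad \big|\chi-|\hat h|\big|\le|\tilde h|\le\sqrt2\,L|\xf| .
\end{equation}

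During flows, $\dot\eta=w\J\eta$ with $w:=\chi\xi-\hat\omega_\chi$. Substituting $\hat h_1=\chi\eta_2-\tilde h_1$ and $\hat\xi=\xi-az$, we find
\[
w=\chi(az-k_\eta\eta_2)+\tilde w,\qquad \tilde w:=(\chi-|\hat h|)(\xi-az)+k_\eta\tilde h_1 .
\]
From \eqref{eq:plant} and \eqref{eq:obsflow} we also have $\dot{\tilde\imath}=-2\tilde\imath/\varepsilon+\tilde h/L$ and $\dot{\tilde h}=\dot h-2L\tilde\imath/\varepsilon^2$. The errors therefore flow according to
\begin{equation}\label{eq:errflow}
\dot x_{\mathrm f}=\varepsilon^{-1}A_{\mathrm f}\xf+(0,\dot h/L),\qquad \dot y=\chi f(y)+d,
\end{equation}
where
\[
A_{\mathrm f}=\begin{pmatrix}-I_2&I_2\\ -I_2&-I_2\end{pmatrix},\qquad \dot h=\chi w\eta-\dot\chi\J\eta,\qquad d=(\tilde w\J\eta,\;a\tilde h_1).
\]
At a jump, the change of frame rotates $i_{\hat\chi}$, $h$ and $\eta$ by $\Gf$, so
\begin{equation}\label{eq:errjump}
\xf^+=\diag\{\Gf,\Gf\}\xf,\qquad y^+=(\Gf\eta,z).
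\end{equation}
Equations \eqref{eq:clock}, \eqref{eq:errflow} and \eqref{eq:errjump} are the error system of \cite[Theorem~1]{source}, with $\tilde\xi$ written as $az$.

Every jump is close to the ideal one, in the sense that
\begin{equation}\label{eq:reset}
|y^+-g(y)|\le4|\tilde h|/\chim .
\end{equation}
Indeed, if $\hat h=0$, the left side is at most $2$ and $|\tilde h|=\chi\ge\chim$. Otherwise let $n:=\J\hat h/|\hat h|$, so that $n_1=-\hat h_2/|\hat h|$. If $n_1>0$, then $\Gf=I_2$. If $n_1\le0$, then \eqref{eq:obsjump} reads $\hat\zeta_\chi^+=-\hat\zeta_\chi^{-1}(\hat\zeta_\chi n)^2=-\hat\zeta_\chi n^2$, whence $\Gf n=-n^{-1}=(-n_1,n_2)$. In both cases $\Gf n=(|n_1|,n_2)$. Thus the $1$-Lipschitz maps $\eta\mapsto\Gf\eta$ and $\eta\mapsto(|\eta_1|,\eta_2)$ agree at $n$, and $|y^+-g(y)|\le2|\eta-n|$. Finally, $\chi(\eta-n)=\J\tilde h+(|\hat h|-\chi)n$ has norm at most $2|\tilde h|$, which proves \eqref{eq:reset}.

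\subsection{Semi-Global Practical Stability}

With $q$ from Lemma~\ref{lem}, define
\[
\sigma_{\mathrm s}(\xs):=\sigma(y)+\dist(\rho,[0,1]),\qquad \beta_{\mathrm s}(r,s):=2r\,q(r+1)^{s/(1+T)} .
\]
The function $\sigma_{\mathrm s}$ is continuous, vanishes exactly on $\mathcal A_0$ and tends to infinity with $|\xs|$. It is thus a proper indicator of $\mathcal A_0$ in $\mathbb S^1\times\mathbb R^2$, and it equals $\sigma(y)$ along solutions. The function $\beta_{\mathrm s}$ is continuous, increases from zero in $r$ and decreases to zero in $s$, so it is of class $\mathcal{KL}$. Neither function depends on $\varepsilon$ or on the scalars $\Df,\Ds,\delta$ below.

\begin{theorem}\label{thm}
For all positive $\Df,\Ds,\delta$ there is $\varepsilon^*>0$ with the following property. Let $0<\varepsilon\le\varepsilon^*$ and let Assumption~\ref{ass} hold. Then every solution of \eqref{eq:clock}, \eqref{eq:errflow}, \eqref{eq:errjump} whose initial condition satisfies $\rho_0=0$, $|x_{\mathrm f,0}|\le\Df$ and $\sigma_{\mathrm s}(x_{\mathrm s,0})\le\Ds$ obeys, on its whole domain,
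\begin{equation}\label{eq:claim}
\begin{aligned}
|\xf(t,j)|&\le e^{-t/\varepsilon}|x_{\mathrm f,0}|+\delta,\\
\sigma_{\mathrm s}(\xs(t,j))&\le\beta_{\mathrm s}\big(\sigma_{\mathrm s}(x_{\mathrm s,0}),t+j\big)+\delta .
\end{aligned}
\end{equation}
More precisely, there is $K>0$, depending only on $\Df,\Ds$ and on $L,\xi,k_\eta,\gamma,\Lambda,\chim,\chiM,M$, such that for $0<\varepsilon<1/K$ these solutions satisfy \eqref{eq:claim} with $K\varepsilon$ in place of $\delta$.
\end{theorem}

\begin{proof}
It suffices to prove the last assertion and take $\varepsilon^*=\min\{\delta,1/2\}/K$. The positive constants $c_1,\dots,c_4$ below depend only on the quantities allowed for $K$.

By \eqref{eq:errjump}, jumps change neither $|\xf|$ nor $z$, so both are continuous functions of $t$. The inequalities
\begin{equation}\label{eq:box}
|\xf|\le\Df+1,\qquad |z|\le\Ds+1
\end{equation}
are strict at $t=0$. We consider the solution up to and including the first time at which one of them becomes an equality, and show at the end that there is no such time. Under \eqref{eq:box}, the bounds \eqref{eq:htilde} and Assumption~\ref{ass} give $|\dot h|/L\le c_1$ and $|d|\le c_1|\xf|$.

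\emph{The fast error.} Since $A_{\mathrm f}+A_{\mathrm f}^T=-2I_4$, we have $\frac{d}{dt}|\xf|\le-|\xf|/\varepsilon+c_1$, and hence
\begin{equation}\label{eq:fast}
|\xf(t,j)|\le e^{-t/\varepsilon}|x_{\mathrm f,0}|+c_1\varepsilon .
\end{equation}
In particular, the integral of $|\xf|$ over any flow interval is at most $(\Df+c_1T)\varepsilon$. Because $\rho_0=0$, jumps occur only at times $t\ge T$, where $e^{-t/\varepsilon}\le\varepsilon/T$. So $|\xf|\le(\Df/T+c_1)\varepsilon$ at every jump.

\emph{One period.} Let $y_j:=y(jT,j)$. On the flow interval starting at $(jT,j)$, set $\tau(t):=\int_{jT}^t\chi(s)\,ds$ and $p(t):=\phi_{\tau(t)}(y_j)$. Then $\dot p=\chi f(p)$, $p(jT)=y_j$ and $\sigma(p(t))\le\sigma(y_j)$. By \eqref{eq:box}, both $y$ and $p$ stay in the ball of radius $\Ds+3$ about $\bar y$, where the polynomial map $f$ has a Lipschitz constant $\ell$. Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
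|y(t,j)-p(t)|\le e^{\ell\chiM T}\int_{jT}^t c_1|\xf(s,j)|\,ds\le c_2\varepsilon .
\end{equation}
At the jump that ends the interval, \eqref{eq:reset} and \eqref{eq:htilde} bound $|y^+-g(y)|$ by a constant times $\varepsilon$. As $g$ and $\sigma$ are $1$-Lipschitz, it follows that
\begin{equation}\label{eq:step}
\sigma(y_{j+1})\le\sigma\big(g(\phi_{\tau_j}(y_j))\big)+c_3\varepsilon,\qquad \tau_j:=\tau((j+1)T)\in[\taum,\tauM].
\end{equation}

\emph{Iteration.} Put
\[
r_0:=\sigma(y_0)\le\Ds,\qquad \kappa:=q(r_0+1),\qquad c_4:=\frac{c_3}{1-q(\Ds+1)},\qquad K:=c_1+c_2+c_4,
\]
and let $K\varepsilon<1$. We claim that $\sigma(y_j)\le\kappa^jr_0+c_4\varepsilon$. This is clear for $j=0$. If it holds for $j$, then $\sigma(y_j)\le r_0+1$, so \eqref{eq:step}, Lemma~\ref{lem} and $\kappa\le q(\Ds+1)$ give
\[
\sigma(y_{j+1})\le\kappa^{j+1}r_0+(\kappa c_4+c_3)\varepsilon\le\kappa^{j+1}r_0+c_4\varepsilon .
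\]
Combining the claim with \eqref{eq:gronwall}, we obtain
\begin{equation}\label{eq:slow}
\sigma(y(t,j))\le\sigma(y_j)+c_2\varepsilon\le\kappa^jr_0+K\varepsilon .
\end{equation}

Since $|z|\le\sigma(y)$ and $K\varepsilon<1$, the bounds \eqref{eq:fast} and \eqref{eq:slow} keep both inequalities in \eqref{eq:box} strict. Equality is therefore never reached, and \eqref{eq:fast} and \eqref{eq:slow} hold on the whole domain. Finally, $\kappa\in[1/2,1)$ and $t+j\le(j+1)(1+T)$, so
\[
\kappa^jr_0\le2\kappa^{j+1}r_0\le\beta_{\mathrm s}(r_0,t+j).\qedhere
\]
\end{proof}

The first assertion of Theorem~\ref{thm} is \cite[Theorem~1]{source}, with the same fast rate $e^{-t/\varepsilon}$ and with no condition on $k_\eta,\gamma,\Lambda$ beyond positivity. The exponential form of $\beta_{\mathrm s}$ and the residual $K\varepsilon$ are additional information. As in \cite{source}, the bound on $x_{\mathrm f,0}$ involves the scaled current error $\tilde\imath/\varepsilon$, which vanishes if $\hat\imath$ is initialized at the measured current.

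\section{Conclusions}\label{sec:conclusions}

We proved the semi-global practical stability theorem of \cite{source}, under its original hypotheses, by following the distance to the target from one clock tick to the next. A contraction property of the ideal period takes the place of the Matrosov construction, and a Gronwall estimate takes the place of two time scales theory. The factor $q$ comes from a compactness argument, so the proof does not give a numerical value of $\varepsilon^*$. An explicit bound on $q$, which concerns only an autonomous flow on the cylinder followed by a reflection, would turn the estimates above into a tuning rule.

\begin{thebibliography}{99}

\bibitem{tilli} A.~Tilli, A.~Bosso, and C.~Conficoni, ``Towards sensorless observers for sinusoidal electric machines with variable speed and no mechanical model: A promising approach for PMSMs,'' \emph{Systems \& Control Letters}, vol.~123, 2019.

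\bibitem{resistance} A.~Bosso, A.~Tilli, and C.~Conficoni, ``A robust sensorless controller-observer strategy for PMSMs with unknown resistance and mechanical model,'' arXiv:2002.01823, 2020.

\bibitem{source} A.~Bosso, I.~A. Azzollini, and A.~Tilli, ``A semi-global hybrid sensorless observer for permanent magnets synchronous machines with unknown mechanical model,'' arXiv:2002.03635, 2020.

\bibitem{global} A.~Bosso, A.~Tilli, and C.~Conficoni, ``A hybrid sensorless observer for the robust global asymptotic flux reconstruction of permanent magnet synchronous machines,'' \emph{IEEE Control Systems Letters}, vol.~6, pp.~3367--3372, 2022.

\bibitem{matrosov} R.~G. Sanfelice and A.~R. Teel, ``Asymptotic stability in hybrid systems via nested Matrosov functions,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, no.~7, 2009.

\bibitem{twoscales} A.~R. Teel, L.~Moreau, and D.~Ne\v{s}i\'c, ``A unified framework for input-to-state stability in systems with two time scales,'' \emph{IEEE Transactions on Automatic Control}, vol.~48, no.~9, 2003.

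\bibitem{singular} R.~G. Sanfelice and A.~R. Teel, ``On singular perturbations due to fast actuators in hybrid control systems,'' \emph{Automatica}, vol.~47, no.~4, 2011.

\bibitem{thesis} A.~Bosso, \emph{Advanced Computational-Effective Control and Observation Schemes for Constrained Nonlinear Systems}. PhD thesis, University of Bologna, 2020.

\bibitem{aeyels} D.~Aeyels and J.~Peuteman, ``A new asymptotic stability criterion for nonlinear time-variant differential equations,'' \emph{IEEE Transactions on Automatic Control}, vol.~43, no.~7, 1998.

\bibitem{ntk} D.~Ne\v{s}i\'c, A.~R. Teel, and P.~V. Kokotovi\'c, ``Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations,'' \emph{Systems \& Control Letters}, vol.~38, pp.~259--270, 1999.

\bibitem{goebel} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

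\end{thebibliography}

\end{document}
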